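# The Subtraction-Free Complexity of Softmax Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many efficient substitutes for softmax attention, including sparse, hashed, hierarchical and positive linear attention, combine the values with nonnegative weights only. They are therefore monotone circuits. In this work, we prove unconditional lower bounds on the size of every monotone circuit that approximates the attention matrix of $n$ random queries and keys. The circuit may have any depth and may be chosen after seeing the tokens. We find the exact temperature threshold beyond which no such circuit saves a polynomial factor over sparse attention. Furthermore, we determine the optimal size exponent at depth two on both sides of the threshold. For the usual scaling of the logits in dimension $d$, truly subquadratic circuits exist below $d=4\log^2 n$ and not above it. When $d\gg\log^2 n$, no circuit of size $n^{2-\eta}$ is asymptotically more accurate than uniform averaging. Finally, we show that depth beyond two can help, and we extend the results to entropic transport plans.

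## 1 Introduction

*Softmax attention* [25] multiplies a sequence of $n$ values by an $n\times n$ stochastic matrix built from $n$ queries and $n$ keys. Its quadratic cost limits the context length, and a large literature replaces the matrix by one that is cheaper to apply. Sparse methods keep a few entries in each row, selected for instance by hashing or clustering [13, 20]. *Linear attention* routes the values through a layer of positive features, which may be fixed, random or learned [8, 11, 15, 28]. Other methods add a sparse part to a low-rank part [7], or pool the values over a hierarchy [29]. Positive features also serve to accelerate entropic optimal transport [22].

Many of these methods never subtract. This is often deliberate, since negative weights can make the normalization unstable [8, 22]. A computation that combines the values with nonnegative weights only is a *monotone circuit*. How much can such a circuit save, if sparsity, features and hierarchies may be combined freely and adapted to the context? In particular, can it be truly subquadratic on typical inputs?

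To our knowledge, this question has been open. The quadratic lower bounds of [1, 12] apply to general algorithms, but they concern worst-case inputs and assume the Strong Exponential Time Hypothesis. The closest unconditional results treat particular formats. Chen et al. [7] separate sparse-plus-low-rank approximation from its two ingredients. Opazo [19] proves exponential bounds on the feature dimension of a nonnegative-kernel head with tokenwise maps. Sui, Zhang and Tang [24] bound the approximation rank through the geometry of the tokens. A bound on the rank does not bound the number of operations, because sparse matrices and their products can have full rank.

Here we answer the question for independent uniform unit queries and keys in $\mathbb R^d$, at inverse temperature $\beta$. Let $\rho\in(0,1)$ solve $d\rho/(1-\rho^2)=\beta$. We show that monotone circuits stop gaining a polynomial factor over sparse attention exactly at

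$$\rho=1-n^{-2/d}.$$

The results are simplest when $d\gg\log n$ and the variance $\beta^2/d$ of the logits is bounded below and is $o(\log n)$. With $\tau=\lim\beta/(2\log n)$, the smallest accurate circuits have the following size exponents.

| Circuits | Exponent of $n$ |
|---|---|
| Depth one (sparse) | $2$ |
| Depth two (sparse plus positive features) | $1+\min\{1,\tau\}$ |
| Any depth | between $1+\min\{1,\tau^2\}$ and $1+\min\{1,\tau,5\tau^2\}$ |

Our lower bound is a weighted and approximate form of Nechiporuk's principle, by which a Boolean matrix without large all-one rectangles needs large monotone circuits [10, 18]. That principle does not apply directly, since all entries of an attention matrix are positive and we allow constant error. We combine a normal form for weighted circuits with a sharp estimate on the logits inside every large rectangle.

Section 2 sets up the model and collects the tools. Section 3 proves the lower bounds. Section 4 constructs circuits and deduces the threshold. Section 5 treats limiting cases and doubly stochastic attention, and states what remains open.

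## 2 Background

We first describe the attention matrix and the model of computation. A thorough account of linear circuits is given in [10].

**Softmax attention.** Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^d$. The queries $x_1,\dots,x_n$ and keys $y_1,\dots,y_n$ are independent with law $\sigma$, and

$$A_{ij}=\frac{e^{\beta\langle x_i,y_j\rangle}}{\sum_{k}e^{\beta\langle x_i,y_k\rangle}}.$$

The usual scaling, with vectors of norm $\sqrt d$ and a factor $d^{-1/2}$ in the logits, corresponds to $\beta=\sqrt d$. The error of a matrix $B$ is

$$\operatorname{err}(B)=\frac1{2n}\|A-B\|_1,$$

where $\|\cdot\|_1$ is the sum of the absolute entries. For row-stochastic $B$, this is the total variation distance between the probability tables $P=A/n$ and $B/n$. By Cauchy–Schwarz, $4\operatorname{err}(B)^2\le\|A-B\|_F^2$, and the right side is the expected squared output error on independent standard normal values.

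**Monotone circuits.** A monotone circuit is a finite directed acyclic graph with nonnegative edge weights. It has $n$ inputs without incoming edges and $n$ outputs without outgoing edges. Every vertex other than an input computes the weighted sum of its predecessors. The circuit thus computes the matrix $B$ in which $B_{ij}$ is the sum, over all paths from input $j$ to output $i$, of the product of the weights. Its *size* is the number of edges, and its *depth* is the length of a longest path.

A sparse nonnegative matrix has depth one. Positive linear attention has depth two, also when a nonnegative sparse part is added. Pooling hierarchies and recurrences with nonnegative gates have larger depth. Row normalization is free, as it can be absorbed into the edges entering the outputs.

For $D\in\{1,2,\dots,\infty\}$, let $S_D(\delta)$ be the least size of a monotone circuit of depth at most $D$ that computes a row-stochastic $B$ with $\operatorname{err}(B)\le\delta$. The graph and the weights may depend arbitrarily on all queries and keys, at no cost.

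**Parameters.** Write $N=\log n$ and, for $r\in[0,1)$,

$$J(r)=-\frac d2\log(1-r^2),\qquad \lambda(r)=\frac{dr}{1-r^2}.$$

Define $\alpha,\rho\in(0,1)$ by

$$J(\alpha)=N,\qquad \lambda(\rho)=\beta,$$

so that $\alpha^2=1-n^{-2/d}$. Informally, $\alpha$ is the largest correlation between a query and the keys, and $\rho$ is its correlation with the keys that it attends to. The same equation for $\rho$ gives the correlation of the entropic transport plan between two copies of $\mathcal N(0,I/d)$ at regularization $2/\beta$ [9, 16].

Throughout, $n\to\infty$, the parameters $d$ and $\beta$ depend on $n$, and for a constant $c\in(0,1)$,

$$d\ge cN,\qquad \beta\ge c\sqrt d,\qquad J(\rho)\le(1-c)N. \tag{1}$$

The second condition keeps attention away from uniform averaging. The third makes each query attend to polynomially many keys. The letter $C$ denotes constants depending only on $c$, and *w.h.p.* means with probability tending to one. We write $\Phi$ for the standard normal distribution function and $\wedge$ for the minimum. Since $dr^2\le 2J(r)$,

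$$1-r^2\ge e^{-4/c},\qquad \lambda(r)\le C\sqrt{dN},\qquad rJ'(r)\le CN\qquad\text{whenever }J(r)\le2N. \tag{2}$$

**Tilted measures on the sphere.** Fix a unit vector $e$ and put

$$p_r(t)=\frac{\exp(\lambda(r)t)}{\int \exp(\lambda(r)\langle e,y\rangle)\,d\sigma(y)},\qquad p(x,y)=p_\rho(\langle x,y\rangle).$$

The following Laplace estimate is proved in Appendix A.

**Lemma 1.** *Let $Y$ have density $p_r(\langle e,\cdot\rangle)$ with respect to $\sigma$, and let $Z=\sqrt d(\langle e,Y\rangle-r)$. The following hold for large $n$, uniformly over $r$ with $J(r)\le2N$.*

**a.** *The density of $Z$ is at most $Ce^{-z^2/4}$. Its total variation distance to $\mathcal N(0,\omega(r))$ tends to zero, where $\omega(r)=(1-r^2)^2/(1+r^2)\le1$.*

**b.** *For every $\eta>0$ there is $\kappa>0$ such that $\Pr\big(|\log p_r(\langle e,Y\rangle)-J(r)|>\eta N\big)\le n^{-\kappa}$.*

**c.** *$\sigma\{y:\langle e,y\rangle\ge r\}\le Ce^{-J(r)}$.*

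**Averaging.** We use the truncation bound familiar from soft covering and importance sampling [6, 26].

**Lemma 2.** *Let $\xi_1,\dots,\xi_M$ be independent copies of $\xi\ge0$, where $\mathbb E\xi\le1$. For every $\Lambda>0$,*

$$\mathbb E\Big|\frac1M\sum_{k}\xi_k-\mathbb E\xi\Big|\le\sqrt{\Lambda/M}+2\,\mathbb E[\xi\mathbf 1_{\xi>\Lambda}].$$

*Proof.* The variable $\xi\mathbf 1_{\xi\le\Lambda}$ has variance at most $\Lambda$. The remainder is bounded by the triangle inequality. ∎

**Rearrangement.** For a density $f$ on the sphere, let $f^*$ be the nondecreasing function of $\langle e,\cdot\rangle$ that has the same distribution as $f$ under $\sigma$. The inequality of Baernstein and Taylor [3] states that, for densities $f,g$ and bounded nondecreasing $h$,

$$\iint h(\langle x,y\rangle)f(x)g(y)\,d\sigma\,d\sigma\le\iint h(\langle x,y\rangle)f^*(x)g^*(y)\,d\sigma\,d\sigma. \tag{3}$$

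## 3 Lower Bounds for Monotone Attention

In this section we compare the masses that attention and a small circuit put on the set

$$H_t=\{(i,j):\langle x_i,y_j\rangle>t\}.$$

Thresholds such as $t$ are deterministic and may depend on $n$. We begin with the attention matrix.

**Proposition 1.** *Let $\tilde P_{ij}=p(x_i,y_j)/n^2$, and fix $\eta,\varepsilon>0$.*

**a.** *For some $\kappa>0$ and all large $n$, $\mathbb E\|P-\tilde P\|_1=\mathbb E\sum_i\big|\sum_j\tilde P_{ij}-\frac1n\big|\le n^{-\kappa}$.*

**b.** *W.h.p., every set $E$ of at most $n^{2-\eta}e^{-J(\rho)}$ pairs has $P(E)\le\varepsilon$.*

**c.** *If $t\le\rho$, then w.h.p. $P(H_t)\ge\Phi(\sqrt d(\rho-t))-\varepsilon$.*

*Proof.* **Part a.** Each row of $P$ is the corresponding row of $\tilde P$ rescaled to mass $1/n$, which gives the equality. Condition on $x_i$ and apply Lemma 2 to $\xi_j=p(x_i,y_j)$ with $\Lambda=n^{1-c/2}$. By (1) and Lemma 1b, both terms are polynomially small.

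**Part b.** The entries with $p(x_i,y_j)\le n^{\eta/2}e^{J(\rho)}$ contribute at most $n^{-\eta/2}$ to $\tilde P(E)$. By Lemma 1b, the expected total mass of all other entries tends to zero. Now use Part a.

**Part c.** Apply Lemma 2 as in Part a, to $\xi_j=p(x_i,y_j)\mathbf 1_{\langle x_i,y_j\rangle>t}$. It shows that $\tilde P(H_t)-\Pr(Z>-\sqrt d(\rho-t))\to0$ in probability, where $Z$ is as in Lemma 1 with $r=\rho$. The claim follows from Lemma 1a, because $\omega(\rho)\le1$ and $t\le\rho$. ∎

Next we bound the density of $H_t$ in all large rectangles at once. For a measurable function $h(x,y)\in[0,1]$, probability measures $\mu,\nu$ and numbers $a,b\ge1$, let

$$R_{a,b}(\mu,\nu)=\sup\Big\{\int h\,d(\mu'\otimes\nu'):\ \mu'\le a\mu,\ \nu'\le b\nu\Big\},$$

where $\mu'$ and $\nu'$ range over probability measures. The next lemma, proved in Appendix B, transfers bounds on this quantity to samples.

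**Lemma 3.** *Let $\mu_n$ be the empirical measure of $n$ independent samples from $\mu$. Let $\varepsilon\in(0,\frac12)$ and $m=\lceil\varepsilon^{-2}\log(a/\varepsilon)\rceil$. With probability at least $1-1/n$,*

$$R_{a,b}(\mu_n,\nu)\le R_{a/\varepsilon,b}(\mu,\nu)+10\varepsilon+\frac{2a(m\log b+\log n)}n .$$

**Proposition 2.** *Fix $\eta,\varepsilon>0$. Let $r,s\in[0,\alpha]$ and $t\ge rs$. W.h.p., all sets $I,T\subset[n]$ with $|I|\ge n^{1+\eta}e^{-J(r)}$ and $|T|\ge n^{1+\eta}e^{-J(s)}$ satisfy*

$$\frac{|H_t\cap(I\times T)|}{|I|\,|T|}\le1-\Phi\big(\sqrt d(t-rs)\big)+\varepsilon. \tag{4}$$

*Proof.* Assume $\varepsilon<\frac12$. Put $a=n^{-\eta}e^{J(r)}$ and $b=n^{-\eta}e^{J(s)}$, so that $a,b\le n^{1-\eta}$. We may assume $a,b\ge1$, since otherwise there are no such sets.

Take $h(x,y)=\mathbf 1_{\langle x,y\rangle>t}$, and let $\mu_n,\nu_n$ be the empirical measures of the queries and the keys. The left side of (4) is at most $R_{a,b}(\mu_n,\nu_n)$. Apply Lemma 3 to the queries, conditionally on the keys, and then to the keys with the two variables exchanged. The remainders are of order $n^{-\eta}\log^2n$, so w.h.p.

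$$R_{a,b}(\mu_n,\nu_n)\le R_{a/\varepsilon,b}(\sigma,\nu_n)+11\varepsilon\le R_{a/\varepsilon,b/\varepsilon}(\sigma,\sigma)+22\varepsilon.$$

By (3), in the last supremum it suffices to consider independent $X,Y$ whose densities are bounded by $a/\varepsilon$ and $b/\varepsilon$ and depend only on $X_1=\langle e,X\rangle$ and $Y_1=\langle e,Y\rangle$. For these,

$$\langle X,Y\rangle=X_1Y_1+\sqrt{(1-X_1^2)(1-Y_1^2)}\,\langle X',Y'\rangle,$$

where $X',Y'$ are independent and uniform on the unit sphere of $e^\perp$.

By Lemma 1c, we have $|X_1|\le r$ and $|Y_1|\le s$ outside an event of probability $Cn^{-\eta}/\varepsilon$. In that case, $\langle X,Y\rangle>t$ implies $\langle X',Y'\rangle>t-rs$. The distribution function of $\sqrt d\langle X',Y'\rangle$ converges uniformly to $\Phi$. Hence

$$R_{a/\varepsilon,b/\varepsilon}(\sigma,\sigma)\le1-\Phi\big(\sqrt d(t-rs)\big)+o(1).$$

Replacing $\varepsilon$ by $\varepsilon/23$ completes the proof. ∎

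The last ingredient is a normal form whose cost does not depend on the depth. It rests on the decrement step of Misra and Gries [17]. Write $U_T=\mathbf 1_T/|T|$ for the uniform distribution on $T\subset[n]$.

**Proposition 3.** *Let $K\ge2$ be an integer.*

**a.** *Every $f\in\mathbb R_+^n$ is the sum of a nonnegative vector with fewer than $K$ nonzero entries and a nonnegative combination of at most $|\operatorname{supp}f|$ vectors $U_T$ with $|T|=K$.*

**b.** *Let $B$ be computed by a monotone circuit of size $S$. There is a family $\mathcal T$ of at most $KS$ sets of size $K$ such that every row of $B$ has the form*

$$B_i=g_i+\sum_{T\in\mathcal T}w_{iT}U_T,\qquad g_i\ge0,\quad|\operatorname{supp}g_i|<K,\quad w_{iT}\ge0. \tag{5}$$

*Proof.* **Part a.** While $f$ has at least $K$ nonzero entries, choose a set $T$ of $K$ of them and subtract $(\min_Tf)\mathbf 1_T$. Each step keeps $f$ nonnegative and shrinks its support.

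**Part b.** Each vertex $v$ computes a linear form with coefficient vector $f_v\in\mathbb R_+^n$. We visit the vertices in topological order and enlarge $\mathcal T$ so that every $f_v$ has the form (5), with a sparse part $g_v$. For an input, $g_v=f_v$ is a coordinate vector.

For any other vertex, $f_v=\sum_{u\to v}c_{uv}f_u$, where the $c_{uv}\ge0$ are the edge weights. So $f_v$ equals $\sum_{u\to v}c_{uv}g_u$ plus a nonnegative combination of vectors $U_T$ with $T$ already in $\mathcal T$. The first sum has at most $K\deg^-(v)$ nonzero entries, where $\deg^-(v)$ is the in-degree. Applying Part a to it defines $g_v$ and adds at most $K\deg^-(v)$ sets to $\mathcal T$. The in-degrees sum to $S$. ∎

We can now prove the main lower bound. For $\rho'\in[0,\rho]$, define

$$
\begin{aligned}
L_1&=2N-J(\rho),\\
L_2(\rho')&=N-J(\rho)+J\big(\alpha\wedge\sqrt{\rho'}\big),\\
L_\infty(\rho')&=N-J(\rho)+J\big(\alpha\wedge(\rho'/\alpha)\big).
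\end{aligned}
$$

We abbreviate $L_2=L_2(\rho)$ and $L_\infty=L_\infty(\rho)$.

**Theorem 1 (Size against error).** *Fix $\eta,\varepsilon>0$ and let $\rho'\in[0,\rho]$. W.h.p., the inequality*

$$\operatorname{err}(B)\ge2\Phi\Big(\frac{\sqrt d(\rho-\rho')}2\Big)-1-\varepsilon$$

*holds for every row-stochastic $B$ computed by a monotone circuit of size $S$ such that either*

**a.** *$\log S\le L_\infty(\rho')-\eta N$, with no restriction on the depth, or*

**b.** *$\log S\le L_2(\rho')-\eta N$ and the depth is at most two.*

*Proof.* We may assume $\eta\le c$. Put

$$\kappa=\frac\eta4,\qquad t=\frac{\rho+\rho'}2,\qquad\Delta=\frac{\sqrt d(\rho-\rho')}2,\qquad \bar q=1-\Phi(\Delta)+\frac\varepsilon2,\qquad Q=\frac Bn.$$

In each case we find a set $E$ of pairs with

$$|E|\le6n^{2-\kappa}e^{-J(\rho)},\qquad Q(H_t\setminus E)\le\bar q. \tag{6}$$

This suffices. By Proposition 1b and 1c, w.h.p. every set $E$ of this size has $P(H_t\setminus E)\ge\Phi(\Delta)-\varepsilon/2$. Then

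$$\operatorname{err}(B)\ge P(H_t\setminus E)-Q(H_t\setminus E)\ge2\Phi(\Delta)-1-\varepsilon.$$

All the events used depend only on the tokens, so the conclusion holds for all circuits at once.

**Part a.** Take $r=\alpha\wedge(\rho'/\alpha)$, $s=\alpha$ and $K=\lceil n^\kappa\rceil$. Then $rs\le\rho'$ and $K\ge n^{1+\kappa}e^{-J(s)}$. For a set $T$ of $K$ keys, let

$$I_T=\big\{i:\ |\{j\in T:(i,j)\in H_t\}|>\bar qK\big\}.$$

If $I_T$ is nonempty, then $H_t$ has density greater than $\bar q$ in $I_T\times T$. Proposition 2, with parameters $\kappa$ and $\varepsilon/2$, therefore shows that w.h.p. $|I_T|<n^{1+\kappa}e^{-J(r)}$ for every $T$.

Write $B$ in the form (5) and set

$$E=\{(i,j):j\in\operatorname{supp}g_i\}\ \cup\ \bigcup_{T\in\mathcal T}I_T\times T.$$

By assumption $S\le n^{1-4\kappa}e^{J(r)-J(\rho)}$, so

$$|E|\le nK+K^2S\,n^{1+\kappa}e^{-J(r)}\le2n^{1+\kappa}+4n^{2-\kappa}e^{-J(\rho)}.$$

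The first bound in (6) follows, because $e^{J(\rho)}\le n^{1-c}$ and $2\kappa\le c$.

For the second bound, fix a row $i$. Neither $g_i$ nor the terms with $i\in I_T$ put mass outside $E$. Each remaining term puts mass at most $\bar qw_{iT}$ on $H_t$. Since $B$ is row-stochastic, $\sum_Tw_{iT}\le1$. Averaging over $i$ gives (6).

**Part b.** Take $r=s=\alpha\wedge\sqrt{\rho'}$ and $K=\lceil n^{1+\kappa}e^{-J(r)}\rceil$. By Proposition 2, w.h.p. $H_t$ has density at most $\bar q$ in every $K\times K$ rectangle.

A circuit of depth two computes

$$B=B^0+\sum_k u_kv_k^{\mathsf T},\qquad|\operatorname{supp}B^0|+\sum_k\big(|\operatorname{supp}u_k|+|\operatorname{supp}v_k|\big)\le S,$$

where all entries are nonnegative and $k$ ranges over the middle vertices. Apply Proposition 3a to $u_k$ and $v_k$, and denote their sparse parts by $u_k'$ and $v_k'$. Set

$$E=\operatorname{supp}B^0\ \cup\ \bigcup_k\big[(\operatorname{supp}u_k'\times\operatorname{supp}v_k)\cup(\operatorname{supp}u_k\times\operatorname{supp}v_k')\big].$$

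Then $|E|\le KS\le2n^{2-3\kappa}e^{-J(\rho)}$. Outside $E$, the table $Q$ agrees with $\frac1n\sum_k(u_k-u_k')(v_k-v_k')^{\mathsf T}$. This is a nonnegative combination of uniform distributions on $K\times K$ rectangles, with total mass at most one. Hence (6) holds. ∎

## 4 Sparse, Filtered and Butterfly Circuits

In this section we give three constructions. The first keeps the large entries of the kernel.

The second factors the kernel through the midpoint of a Brownian bridge from the key to the query, which yields the exponential features of [8, 22]. We sample the midpoints from the entropic interpolation between the two token distributions. Its second moment is known in closed form for Gaussian marginals [16, Theorem 2c], and we compute the spherical counterpart directly. Each token then keeps only its large features, as in spherical locality-sensitive filtering [4].

The third uses hyperplane hashing [5], which was applied to attention in [27], and mixes the hash buckets with a butterfly network.

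**Theorem 2 (Constructions).** *Fix $\delta,\eta>0$. W.h.p.,*

**a.** *$\log S_1(\delta)\le L_1+\eta N$;*

**b.** *$\log S_2(\delta)\le L_2+\eta N$;*

**c.** *$S_\infty(\delta)\le n^{1+\gamma^2+\eta}$, provided that $d/N\to\infty$, $\beta/(2N)\to\tau$ and $\gamma=\pi\tau\log2\in(0,1)$.*

*Proof.* In each case we construct a random kernel $\hat p\ge0$, independent of the tokens, such that

$$\mathbb E\iint|\hat p-p|\,d\sigma\,d\sigma\to0. \tag{7}$$

We also bound the expected size of a circuit for $\hat P_{ij}=\hat p(x_i,y_j)/n^2$.

This is enough for the following reason. By (7) and Proposition 1a, $\|\hat P-P\|_1\to0$ in probability. Let $B$ be the row normalization of $\hat P$, with zero rows replaced by a coordinate vector at the cost of at most $n$ edges. For a probability vector $u$ and a nonzero $v\ge0$, we have $\|v/\|v\|_1-u\|_1\le2\|v-u\|_1$. Hence $\operatorname{err}(B)\le\|\hat P-P\|_1$. By Markov's inequality, the size is w.h.p. at most $n^\eta$ times its expectation. As $\eta$ is arbitrary, constant multiples of $\eta$ in the exponents are harmless.

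Below, $(X,Y)$ has density $p$ with respect to $\sigma\otimes\sigma$.

**Part a.** Let $\hat p=p\,\mathbf 1\{p\ge n^{-\eta}e^{J(\rho)}\}$. Lemma 1b gives (7). Since $p$ has mean one, the expected number of nonzero entries is at most $n^{2+\eta}e^{-J(\rho)}$.

**Part b.** If $\sqrt\rho>\alpha$, then $L_2=L_1$ and Part a applies. So assume $\sqrt\rho\le\alpha$. With an independent $G\sim\mathcal N(0,I_d)$, put

$$W=\frac{X+Y}2+\frac G{2\sqrt\beta}.$$

The joint density of $(X,Y,W)$ is proportional to

$$\exp\Big(\beta\langle x,y\rangle-2\beta\Big|w-\frac{x+y}2\Big|^2\Big)=e^{-\beta-2\beta|w|^2}\,e^{2\beta\langle w,x\rangle}\,e^{2\beta\langle w,y\rangle}.$$

Thus, given $W=w$, the points $X$ and $Y$ are independent. Each has density $\varphi_w=p_{r(w)}(\langle w/|w|,\cdot\rangle)$, where $\lambda(r(w))=2\beta|w|$. In particular,

$$p(x,y)=\mathbb E[\varphi_W(x)\varphi_W(y)].$$

We next locate $r(W)$. We have

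$$(2\beta|W|)^2=2\beta^2(1+\langle X,Y\rangle)+2\beta^{3/2}\langle X+Y,G\rangle+\beta|G|^2.$$

The three terms equal $2\beta^2(1+\rho)$, $0$ and $\beta d$, up to errors of order $\beta^2/\sqrt d$, $\beta^{3/2}$ and $\beta\sqrt d$ in probability. Each error is $O(d^{-1/2})$ times

$$2\beta^2(1+\rho)+\beta d=\frac{d^2\rho}{(1-\rho)^2}=\lambda(\sqrt\rho)^2 .$$

The derivative of $\log\lambda(r)$ with respect to $\log r$ is at least one, so $r(W)/\sqrt\rho\to1$ in probability. By (2), $J(r(W))=J(\sqrt\rho)+o(N)$ in probability. Lemma 1b now gives, in probability,

$$\log\varphi_W(X),\ \log\varphi_W(Y)=J(\sqrt\rho)+o(N),\qquad\log p(X,Y)=J(\rho)+o(N). \tag{8}$$

Take $M=\lceil n^\eta e^{2J(\sqrt\rho)-J(\rho)}\rceil$ independent copies $W_k$ of $W$, and let $\bar p(x,y)=\frac1M\sum_k\varphi_{W_k}(x)\varphi_{W_k}(y)$. For fixed $(x,y)$, apply Lemma 2 to $\xi=\varphi_W(x)\varphi_W(y)/p(x,y)$ with $\Lambda=n^{-\eta/2}M$. Multiplying by $p$ and integrating gives

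$$\mathbb E\iint|\bar p-p|\,d\sigma\,d\sigma\le n^{-\eta/4}+2\Pr\Big(\frac{\varphi_W(X)\varphi_W(Y)}{p(X,Y)}>\Lambda\Big),$$

which tends to zero by (8).

Define $\hat p$ by replacing every feature value below $n^{-\eta}e^{J(\sqrt\rho)}$ with zero. The expected mass removed is at most $2\Pr(\varphi_W(X)<n^{-\eta}e^{J(\sqrt\rho)})$, which also tends to zero by (8). This proves (7).

The circuit has one middle vertex for each $k$ and one edge for each nonzero feature value. Each $\varphi_w$ has mean one under $\sigma$, so the expected size is at most

$$2nM\,n^\eta e^{-J(\sqrt\rho)}\le4n^{2\eta}e^{L_2}.$$

**Part c.** Here $\rho\le\beta/d\to0$. Let $q=\lceil\log_2n\rceil$ and $g(t)=\frac2\pi\arcsin t$, and put

$$\gamma_n=\frac\beta{qg'(\rho)-\beta g(\rho)},\qquad\psi(t)=q\log\big(1+\gamma_ng(t)\big).$$

Then $\gamma_n\to\gamma$ and $\psi'(\rho)=\beta$. For independent standard Gaussian vectors $G_1,\dots,G_q$, let $h_\ell(x)=\operatorname{sign}\langle G_\ell,x\rangle$ and

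$$k(x,y)=\prod_{\ell=1}^q\big(1+\gamma_nh_\ell(x)h_\ell(y)\big).$$

Since $\mathbb E[h_\ell(x)h_\ell(y)]=g(\langle x,y\rangle)$, we have $\mathbb Ek(x,y)=e^{\psi(\langle x,y\rangle)}$.

The matrix $(k(x_i,y_j))$ has a monotone circuit with $q+1$ layers indexed by $\{\pm1\}^q$. Input $j$ feeds the vertex $(h_\ell(y_j))_\ell$ of the first layer. Step $\ell$ acts on coordinate $\ell$, with weight $1+\gamma_n$ for keeping it and $1-\gamma_n$ for flipping it. Output $i$ reads the vertex $(h_\ell(x_i))_\ell$ of the last layer. The size is $2n+q2^{q+1}=O(n\log n)$.

We first compare $\mathbb Ek$ with $p$. Let $\chi(t)=\psi(t)-\psi(\rho)-\beta(t-\rho)$. Then $p'=p\,e^{\chi}$ is a constant multiple of $\mathbb Ek$. For a constant $C_\tau$,

$$|\chi(t)|\le C_\tau q(t-\rho)^2\qquad\text{on }[-1,1].$$

For $|t|\le\frac12$, this follows from $\psi''=O(q)$. For other $t$, it follows from $|\psi|+\beta=O(q)$ and $|t-\rho|\ge\frac14$. Since $q/d\to0$, Lemma 1a yields

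$$\iint|p'-p|\,d\sigma\,d\sigma\le C\int\big(e^{C_\tau qz^2/d}-1\big)e^{-z^2/4}\,dz\to0. \tag{9}$$

Now let $\xi=k/\mathbb Ek$, and let $\hat p$ be $p'$ times the average of $M=\lceil n^{\gamma^2+\eta}\rceil$ independent copies of $\xi$. It is a constant multiple of a sum of $M$ copies of $k$, so its circuit has size $O(Mn\log n)$.

Fix $(x,y)$ with inner product $t$. Under the law of the hashes reweighted by $\xi(x,y)$, the signs $h_\ell(x)h_\ell(y)$ are independent with mean $(g(t)+\gamma_n)/(1+\gamma_ng(t))$. If $t\to0$, this mean tends to $\gamma$. Chebyshev's inequality then shows that $q^{-1}\log\xi$ converges in probability, under the reweighted law, to

$$\frac{1+\gamma}2\log(1+\gamma)+\frac{1-\gamma}2\log(1-\gamma)=\sum_{m\ge1}\frac{\gamma^{2m}}{2m(2m-1)}\le\gamma^2\log2.$$

Lemma 2 with $\Lambda=n^{\gamma^2+\eta/2}$ therefore gives $\mathbb E|\hat p/p'-1|\to0$ whenever $t\to0$. This expectation is always at most $2$, and $\langle X,Y\rangle\to0$ in probability. Together with (9), this proves (7). ∎

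Combining the two theorems gives the size exponents and the threshold.

**Theorem 3 (Monotone complexity of attention).** *For every $\eta>0$ there is $\delta_0=\delta_0(\eta,c)>0$ such that, for every fixed $\delta\in(0,\delta_0]$, w.h.p.*

**a.** *$|\log S_D(\delta)-L_D|\le\eta N$ for $D=1,2$, and $\log S_\infty(\delta)\ge L_\infty-\eta N$;*

**b.** *if $\rho\ge1-n^{-2/d}$, then $|\log S_D(\delta)-L_1|\le\eta N$ for every $D\le\infty$, so sparse attention has the optimal exponent;*

**c.** *if $\rho\le(1-\kappa)(1-n^{-2/d})$ for a constant $\kappa>0$, then $\log S_2(\delta)\le L_1-(\kappa-\eta)N$.*

*If $\beta/\sqrt d\to\infty$, these statements hold for every fixed $\delta\in(0,1)$.*

*Proof.* **Part a.** The upper bounds are given by Theorem 2. The lower bound at depth one follows from Proposition 1b, applied to the support of $B$.

For the other two bounds, take $\rho'=(1-\zeta)\rho$. By the last estimate in (2), we can choose $\zeta=\zeta(\eta,c)>0$ so that $L_D(\rho')\ge L_D-\eta N/2$ for $D=2,\infty$. By Theorem 1, circuits of depth at most $D$ with $\log S\le L_D-\eta N$ have error at least

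$$2\Phi\big(\zeta\rho\sqrt d/2\big)-1-o(1).$$

By (1), $\rho\sqrt d=(1-\rho^2)\beta/\sqrt d\ge e^{-2/c}\beta/\sqrt d\ge ce^{-2/c}$. So this error is bounded below by a positive constant, and it tends to one if $\beta/\sqrt d\to\infty$.

**Part b.** If $\rho\ge\alpha^2$, then $L_\infty=L_1$. Now use $S_\infty\le S_D\le S_1$.

**Part c.** The function $u\mapsto J(\sqrt u)$ is convex and vanishes at zero. Hence $J(\sqrt\rho)\le(1-\kappa)N$, and $L_2\le L_1-\kappa N$. ∎

## 5 Limiting Cases and Illustrations

We now evaluate the exponents in particular regimes. As a first example, let $d\sim8\log n$. The threshold is then $\rho=1-e^{-1/4}$, which corresponds to $\beta\approx1.86\log n$, and the optimal size there is about $n^{1.80}$. In higher dimension the formulas simplify.

**Corollary 1.** *Suppose that $d/N\to\infty$, $\beta^2/d=o(N)$ and $\beta/(2N)\to\tau\in[0,\infty]$. For every $\eta>0$ and every sufficiently small fixed $\delta>0$, w.h.p.*

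**a.** *$n^{1+\min\{1,\tau\}-\eta}\le S_2(\delta)\le n^{1+\min\{1,\tau\}+\eta}$;*

**b.** *$n^{1+\min\{1,\tau^2\}-\eta}\le S_\infty(\delta)\le n^{1+\min\{1,\tau,5\tau^2\}+\eta}$.*

*Proof.* Here $\alpha^2\sim2N/d$, $\rho\sim\beta/d$ and $J(\rho)=o(N)$. Also $J(r)\sim dr^2/2$ uniformly for $r\le\alpha$. Therefore $L_2/N\to1+\min\{1,\tau\}$ and $L_\infty/N\to1+\min\{1,\tau^2\}$, and Theorem 3 applies. The term $5\tau^2$ matters only for $0<\tau<\frac15$. There it follows from Theorem 2c, since $(\pi\log2)^2<5$. ∎

Thus truly subquadratic monotone circuits of arbitrarily small error exist if and only if $\tau<1$. For $\beta=\sqrt d$, the threshold is $d=4\log^2n$. For $0<\tau<\frac15$, deep circuits are polynomially smaller than every circuit of depth two. Far above the threshold, subquadratic circuits gain nothing from seeing the queries and keys.

**Corollary 2.** *Let $\beta=\theta\sqrt d$ with $\theta>0$ fixed, and let $d/\log^2n\to\infty$. Fix $\eta\in(0,1)$. The least error of a row-stochastic matrix computed by a monotone circuit of size at most $n^{2-\eta}$ converges in probability to $2\Phi(\theta/2)-1$. Uniform averaging attains this limit.*

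*Proof.* We have $\rho\sqrt d\to\theta$, $J(\rho)=O(1)$ and $\alpha^2\sqrt d\le2N/\sqrt d\to0$. Theorem 1a with $\rho'=\alpha^2$ gives the lower bound.

Uniform averaging has size $2n$. By Proposition 1a, its error is $n^{-2}\sum_{i,j}(1-p(x_i,y_j))_+$ plus a term that tends to zero in probability. This average has variance $O(1/n)$. Its mean is the total variation distance between the laws of $\sqrt d\langle x,y\rangle$ under $\sigma\otimes\sigma$ and under $p\,\sigma\otimes\sigma$. By Lemma 1a, these laws converge in total variation to $\mathcal N(0,1)$ and $\mathcal N(\theta,1)$, whose distance is $2\Phi(\theta/2)-1$. ∎

**The role of subtraction.** Suppose in Corollary 2 that $d=n^{o(1)}$. As in the polynomial method [1], replace the exponential in $p$ by its Taylor polynomial of degree $k$. The resulting kernel has rank at most $(d+1)^k$. By Lemma 1a with $r=0$, its $L^1$ error tends to zero as $k\to\infty$, uniformly in $d$. Letting $k$ grow slowly gives circuits with *signed* weights, size $n^{1+o(1)}$ and vanishing error. So forbidding subtraction costs a factor $n^{1-o(1)}$ in this regime, and monotonicity cannot be dropped from Theorem 1.

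**Doubly stochastic attention.** Let $\Pi$ be the matrix of the form $u_ie^{\beta\langle x_i,y_j\rangle}v_j$ whose rows and columns all sum to $1/n$. It is the entropic transport plan between the queries and the keys for the squared distance, at regularization $2/\beta$. The matrix $n\Pi$ is Sinkhorn attention [21].

**Proposition 4.** *If $d=n^{o(1)}$, then $\|\Pi-P\|_1\to0$ in probability. Hence Theorems 1–3 and both corollaries also hold with $n\Pi$ in place of $A$.*

*Proof.* The rounding lemma [2, Lemma 7] states that every nonnegative matrix is within $\ell_1$ distance $2\epsilon$ of a coupling with prescribed marginals, where $\epsilon$ is the sum of its two marginal $\ell_1$ errors. Apply it to $\tilde P$. By Proposition 1a and its analogue for columns, there is $\kappa>0$ such that w.h.p. some coupling $\Gamma$ with uniform marginals has $\|\Gamma-\tilde P\|_1\le n^{-\kappa}$.

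Among such couplings, $\Pi$ minimizes $F(\Gamma)=\sum_{i,j}\tilde P_{ij}\,\phi(\Gamma_{ij}/\tilde P_{ij})$, where $\phi(z)=z\log z-z+1$. We have

$$(\sqrt z-1)^2\le\phi(z)\le|z-1|(1+\log_+z).$$

Moreover $\Gamma_{ij}/\tilde P_{ij}\le ne^{2\beta}$, and $\beta=n^{o(1)}$ by (2). Therefore

$$\sum_{i,j}\Big(\sqrt{\Pi_{ij}}-\sqrt{\tilde P_{ij}}\Big)^2\le F(\Pi)\le F(\Gamma)\le n^{-\kappa}(1+N+2\beta)\to0.$$

Cauchy–Schwarz and Proposition 1a finish the proof. ∎

**Scope and open questions.** Below the threshold, we do not determine the exact exponent at unrestricted depth. In Corollary 1b, its excess over one is known only within a factor of five. The upper bounds count edges and do not include the time needed to find the weights. The lower bounds concern approximation of the attention matrix, so they do not exclude sampling methods that only promise a small additive error on one given bounded value matrix.

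## Appendix A: Proof of Lemma 1

Under $\sigma$, the coordinate $t=\langle e,y\rangle$ has density $c_d(1-t^2)^{(d-3)/2}$, where $c_d/\sqrt d\to(2\pi)^{-1/2}$. Put $t=r+z/\sqrt d$. The density of $Z$ is then proportional to $e^{\ell(z)}$, where

$$\ell(z)=\frac{\lambda(r)z}{\sqrt d}+\frac{d-3}2\log\frac{1-t^2}{1-r^2}$$

for $|t|<1$, and $\ell=-\infty$ otherwise. Differentiating gives

$$\ell(0)=0,\qquad\ell'(0)=\frac{3r}{\sqrt d(1-r^2)},\qquad\ell''(z)=-\frac{d-3}d\cdot\frac{1+t^2}{(1-t^2)^2}.$$

By (2), $r$ stays away from one. So $\ell'(0)\to0$, the variance $\omega(r)$ stays away from zero, and $\ell(z)+z^2/(2\omega(r))\to0$ locally uniformly in $z$, all uniformly in $r$. For $d\ge12$ we have $\ell''\le-\frac34$, and hence $\ell(z)\le C-z^2/4$. Dominated convergence proves Part a, and it shows that $\int e^\ell dz$ is bounded above and below by positive constants.

The normalizing constant of $p_r$ equals

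$$\frac{c_d}{\sqrt d}\,e^{\lambda(r)r}(1-r^2)^{(d-3)/2}\int e^{\ell(z)}dz=e^{\lambda(r)r-J(r)+O(1)}.$$

Therefore

$$\log p_r(t)=J(r)+\lambda(r)(t-r)+O(1).$$

By (2), a deviation of $\eta N$ from $J(r)$ requires $|Z|\ge\eta\sqrt N/C$ for large $n$. So Part b follows from Part a. Finally, $p_r\ge e^{J(r)}/C$ on $\{t\ge r\}$ and $p_r$ integrates to one, which proves Part c. ∎

## Appendix B: Proof of Lemma 3

The argument adapts the margin analysis of voting classifiers [23], in its PAC-Bayesian form [14].

Let $R=R_{a/\varepsilon,b}(\mu,\nu)$. For $\mathbf y=(y_1,\dots,y_m)$, define

$$G_{\mathbf y}=\Big\{x:\frac1m\sum_kh(x,y_k)>R+\varepsilon\Big\}.$$

For fixed $\mathbf y$, the count $n\mu_n(G_{\mathbf y})$ is binomial, so $\mathbb E\exp\big(n\mu_n(G_{\mathbf y})-2n\mu(G_{\mathbf y})\big)\le1$. By Fubini's theorem and Markov's inequality, with probability at least $1-1/n$,

$$\int\exp\big(n\mu_n(G_{\mathbf y})-2n\mu(G_{\mathbf y})\big)\,d\nu^{\otimes m}(\mathbf y)\le n. \tag{10}$$

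Assume (10), and take any probability measure $\nu'\le b\nu$. Write $\mathbb E'$ for expectation over $\mathbf y\sim\nu'^{\otimes m}$. Since $\nu'^{\otimes m}\le b^m\nu^{\otimes m}$, Jensen's inequality gives

$$\mathbb E'\mu_n(G_{\mathbf y})\le2\,\mathbb E'\mu(G_{\mathbf y})+\frac{m\log b+\log n}n. \tag{11}$$

Let $f(x)=\int h(x,y)\,d\nu'(y)$. We have $\mu\{f>R\}<\varepsilon/a$. Otherwise, $\mu$ conditioned on $\{f>R\}$ would be admissible in the definition of $R$ and would give a larger value.

By Hoeffding's inequality, a point with $f(x)\le R$ lies in $G_{\mathbf y}$ with probability at most $e^{-2m\varepsilon^2}\le\varepsilon/a$. A point with $f(x)>R+2\varepsilon$ lies in it with probability at least $1-\varepsilon/a\ge\frac12$. Hence

$$\mathbb E'\mu(G_{\mathbf y})\le\frac{2\varepsilon}a,\qquad\mu_n\{f>R+2\varepsilon\}\le2\,\mathbb E'\mu_n(G_{\mathbf y}).$$

Combining these bounds with (11), every probability measure $\mu'\le a\mu_n$ satisfies

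$$\int f\,d\mu'\le R+2\varepsilon+a\,\mu_n\{f>R+2\varepsilon\}\le R+10\varepsilon+\frac{2a(m\log b+\log n)}n.$$

The event (10) does not depend on $\mu'$ or $\nu'$, so we may take the supremum over both. ∎
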